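# On the number of constraint data needed to test the convergence of perturbed quadratic problems

Claude

*Autonomous unpublished manuscript*

A perturbed coercive quadratic form $\langle A_nx,x\rangle$ is minimized subject to $\|Sx-y\|\le\varepsilon$, where $S$ maps onto Euclidean $\mathbb R^m$, $m\ge2$, and $\varepsilon>0$ is fixed. We find the least number of vectors $y$, chosen in terms of the unperturbed problem, at which convergence has to be checked in order to hold for every $y$. For optimal values it is $2m-1$, against $m(m+1)/2$ when $\varepsilon=0$. For Lagrange multipliers it is $\max\{m+1,2k-1\}$, where $k$ is the largest multiplicity of an eigenvalue of $SA_0^{-1}S^*$. The minimal tests give error estimates with exponent $1/2$. No test with fewer than $m(m+1)/2$ vectors has a better exponent.

## Introduction

Pedemonte [9] studied the minimization of uniformly bounded and coercive forms $\langle A_nx,x\rangle$ under the constraint $\|Sx-y\|\le\varepsilon$, after treating the case $\varepsilon=0$ in [8]. Theorem 1 of [9] derives the convergence of values, multipliers and solutions from the weak convergence of $A_n^{-1}S^*$. Proposition 1 of [9] passes from values to multipliers and back, assuming that one of them, together with the solutions, converges for every $y\in\mathbb R^m$. We determine how far this last hypothesis can be reduced. The solutions can be left out, finitely many $y$ are enough, and their least number can be computed exactly.

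Values and multipliers depend on $A_n$ only through the symmetric matrix $SA_n^{-1}S^*$, which has $m(m+1)/2$ free entries. Each $y$ supplies one real number. One therefore expects to need $m(m+1)/2$ vectors, and this is correct for the values when $\varepsilon=0$. When $\varepsilon>0$ the answer is linear in $m$. The vectors may depend on $A_0$, $S$ and $\varepsilon$, but not on the perturbations.

The first section shows that $2m-1$ values are necessary and sufficient.

The second section contains the main result: $\max\{m+1,2k-1\}$ multipliers are necessary and sufficient, $k$ being the largest multiplicity of an eigenvalue of $SA_0^{-1}S^*$. Thus $m+1$ multipliers control the whole matrix unless some eigenspace has dimension greater than $m/2+1$, and $m$ never do.

The third section deals with rates. Square root estimates hold for the minimal tests, and linear estimates become possible exactly at $m(m+1)/2$ vectors.

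The fourth section transfers the results to the regulator problem of [9]. Under a rank condition, the lower bounds persist when only the weight in the cost is perturbed.

We know of no earlier determination of these numbers. The reconstruction of an unknown quadratic form from its values is considered in [1], and that of a symmetric matrix from spectral data in [7]. Linearly many measurements are known to determine a positive matrix of rank one, in phase retrieval [2] and in quantum tomography [3]. Our matrices have full rank, and the saving comes from the nonlinearity of the constraint.

Three ideas are borrowed. The use of a linear relation among gradients together with a positive second order term comes from the stress method of rigidity theory [4]. The summation over an unknown eigenbasis in lemma 4 follows the dual bounds of quantum detection theory [10]. Lemma 3 is a case of Foster's reactance theorem [5].

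## Notations, problem statement and basic assumptions

Let $X$ be a real reflexive Banach space, let $S:X\to\mathbb R^m$ be linear, bounded and onto, and let $m\ge2$ and $\varepsilon>0$. The norm of $\mathbb R^m$ is Euclidean. A bounded, symmetric, coercive operator $A_0:X\to X^*$ is fixed. A sequence of bounded symmetric operators $A_n:X\to X^*$, $n\ge1$, is *admissible* if there are $\alpha,\omega>0$ with

$$\alpha\|x\|^2\le\langle A_nx,x\rangle\le\omega\|x\|^2,\qquad x\in X,\quad n=0,1,2,\dots\tag{1}$$

For the problem of minimizing $\langle A_nx,x\rangle$ subject to $\|Sx-y\|^2\le\varepsilon^2$, we write $x_n(y)$, $v_n(y)$, $\lambda_n(y)$ for the solution, the value and the multiplier. All three vanish if $\|y\|\le\varepsilon$, so only data with $\|y\|>\varepsilon$ are considered. The convergence hypothesis of [9] is

$$A_n^{-1}S^*z\rightharpoonup A_0^{-1}S^*z\qquad\text{for every }z\in\mathbb R^m.\tag{2}$$

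A finite set $Z$ of data is a *test set for the values* if, for every admissible sequence, $v_n(y)\to v_0(y)$ for $y\in Z$ implies $v_n(y)\to v_0(y)$ for all $y$. *Test sets for the multipliers* are defined in the same way.

We put $T_n=SA_n^{-1}S^*$ and denote by $k$ the largest multiplicity of an eigenvalue of $T_0$. Let $\mathcal P$ be the set of positive definite symmetric $m\times m$ matrices, and let $\mathcal P(a,b)=\{T:aI\le T\le bI\}$, where always $0<a<b$ and $T_0\in\mathcal P(a,b)$. The letters $C,c$ denote positive constants. They may depend on $T_0,\varepsilon,a,b$ and the data in question, but not on $T$ or $n$.

## Standard results

By (1), $\omega^{-1}\|S^*z\|^2\le\langle T_nz,z\rangle\le\alpha^{-1}\|S^*z\|^2$. Hence the matrices $T_n$ of an admissible sequence lie in a single $\mathcal P(a,b)$.

Let $T\in\mathcal P$. The left side of the secular equation (see [6])

$$\mu\|(T+\mu)^{-1}y\|=\varepsilon\tag{3}$$

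has positive derivative for $\mu>0$ and increases from $0$ to $\|y\|$. So (3) has a unique root $\mu(T,y)>0$, which is smooth in $T$. With this root, put

$$p(T,y)=(T+\mu)^{-1}y,\qquad\lambda(T,y)=1/\mu,\qquad v(T,y)=\langle Tp,p\rangle .$$

Then $\|p\|=\varepsilon\lambda$, and $p$ is the unique nonzero solution of

$$Tp+\varepsilon p/\|p\|=y.\tag{4}$$

Substitution in the optimality conditions $A_nx+\lambda S^*(Sx-y)=0$, $\|Sx-y\|=\varepsilon$ gives

$$x_n(y)=A_n^{-1}S^*p(T_n,y),\qquad v_n(y)=v(T_n,y),\qquad\lambda_n(y)=\lambda(T_n,y).\tag{5}$$

By (4), $p$ attains the maximum in

$$v(T,y)=\max_{q\in\mathbb R^m}\{2\langle q,y\rangle-2\varepsilon\|q\|-\langle Tq,q\rangle\}.\tag{6}$$

Consequently the derivative of $v(\cdot,y)$ in a symmetric direction $E$ is $-\langle Ep,p\rangle$.

From now on $g$ stands for either $v$ or $\lambda$. Two further consequences of (4) will be used. If $T+E\in\mathcal P$, then

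$$E\,p(T,y)=0\quad\text{implies}\quad g(T+E,y)=g(T,y).\tag{7}$$

If $Te=te$, $\|e\|=1$ and $s>\varepsilon$, then

$$v(T,se)=\frac{(s-\varepsilon)^2}{t},\qquad\lambda(T,se)=\frac{s-\varepsilon}{\varepsilon t}.\tag{8}$$

Every symmetric $T$ close to $T_0$ is produced by a small perturbation of $A_0$. Indeed

$$A=A_0+S^*(T^{-1}-T_0^{-1})S\tag{9}$$

is then coercive and satisfies $AA_0^{-1}S^*=S^*T^{-1}T_0$, whence $SA^{-1}S^*=T$.

For a finite set $Z$ put

$$\delta_Z(T)=\max_{y\in Z}|g(T,y)-g(T_0,y)|.$$

We call $Z$ *stable* (for $g$) if on every $\mathcal P(a,b)$

$$\|T-T_0\|\le C\,\delta_Z(T)^{1/2}.\tag{10}$$

We call $Z$ *blind* if $\delta_Z$ has zeros $T\ne T_0$ arbitrarily close to $T_0$.

A stable set is a test set, by (5) and continuity. If some stable set exists, then no blind set is a test set. To see this, take a zero $T\ne T_0$ of $\delta_Z$ near $T_0$, and let $A_n$ be the operator (9) for all $n\ge1$. Convergence holds on $Z$ and fails at some point of the stable set.

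## 1. Convergence of values

The next two lemmas serve for values and for multipliers.

**LEMMA 1.** *Let $e$ be a unit eigenvector of $T_0$, and $\Pi$ the orthogonal projection onto $e^\perp$. On $\mathcal P(a,b)$,*

$$\|T-T_0\|\le C\big(\|\Pi(T-T_0)\|+|g(T,2\varepsilon e)-g(T_0,2\varepsilon e)|\big).$$

*Proof.* Let $T_0e=te$, $\tau=\langle Te,e\rangle$ and $\tilde T=T_0+(\tau-t)ee^\top$. Then $\tilde T\in\mathcal P(a,b)$ and

$$T-\tilde T=\Pi(T-T_0)+(I-\Pi)(T-T_0)\Pi,$$

so $\|T-\tilde T\|\le2\|\Pi(T-T_0)\|$. By (8),

$$\|\tilde T-T_0\|=|\tau-t|\le C|g(\tilde T,2\varepsilon e)-g(T_0,2\varepsilon e)|.$$

It remains to use that $g(\cdot,2\varepsilon e)$ is Lipschitz on $\mathcal P(a,b)$, q.e.d. ∎

**LEMMA 2.** *Let $K$ be a Euclidean space of dimension $\ell\ge1$, and let $N\le2\ell-2$. Let $f_1,\dots,f_N$ be real $C^1$ functions defined near $0$ in the space of symmetric operators on $K$. Assume that there are $u_i\in K$ and $\gamma_i\ne0$ such that*

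$$f_i'(0)E=\gamma_i\langle Eu_i,u_i\rangle,\qquad\text{and}\qquad f_i(E)=0\ \text{ whenever }Eu_i=0.$$

*Then the $f_i$ have common zeros $E\neq0$ arbitrarily close to $0$.*

*Proof.* We use induction on $N$. Suppose first that the operators $u_iu_i^\top$ are linearly independent, which includes the case $N=0$. The common zeros near $0$ then form a manifold through $0$ of dimension $\ell(\ell+1)/2-N>0$.

Otherwise $\sum_{i\in I}\sigma_iu_iu_i^\top=0$ for some nonempty index set $I$, with all $\sigma_i\ne0$. Let $V=\operatorname{span}\{u_i:i\in I\}$ and $\nu=\dim V$. The map $x\mapsto(\langle u_i,x\rangle)_{i\in I}$ sends $V$ injectively onto a subspace of $\mathbb R^I$ on which the nondegenerate form $\sum\sigma_iz_i^2$ vanishes. Hence $2\nu\le|I|$.

Restrict $E$ to the operators vanishing on $V$. These are the symmetric operators on $K\cap V^\perp$, a space of dimension $\ell-\nu\ge1$. The $f_i$ with $i\in I$ now vanish identically. The others number at most $2(\ell-\nu)-2$, and they satisfy the hypotheses with $u_i$ replaced by its projection onto $K\cap V^\perp$. The inductive hypothesis applies, q.e.d. ∎

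**THEOREM 1.** *The least cardinality of a test set for the values is $2m-1$. More precisely, if $e_1,\dots,e_m$ is an orthonormal eigenbasis of $T_0$, then*

$$Z=\{2\varepsilon e_1,\dots,2\varepsilon e_m\}\cup\{3\varepsilon e_1,\dots,3\varepsilon e_{m-1}\}$$

*is stable for $v$, while every set with at most $2m-2$ elements is blind for $v$.*

*Proof.* The last assertion is lemma 2 with $K=\mathbb R^m$, $f_i(E)=v(T_0+E,y_i)-v(T_0,y_i)$ and $u_i=p(T_0,y_i)$. Its hypotheses hold by (6) and (7).

To prove stability, let $T\in\mathcal P(a,b)$, $\delta=\delta_Z(T)$, and $e=e_j$ with $j<m$ and $T_0e=te$. Put

$$p=p(T,2\varepsilon e),\quad u=p/\|p\|,\quad\mu=\varepsilon/\|p\|,\quad\gamma=\langle u,e\rangle,\quad w=\langle Tu,u\rangle.$$

By (4), $Tu=\mu(2e-u)$. Thus $w=\mu(2\gamma-1)$, $\gamma>1/2$, and

$$v(T,2\varepsilon e)=\varepsilon^2(2\gamma-1)/\mu=\varepsilon^2(2\gamma-1)^2/w.\tag{11}$$

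Restricting (6) to positive multiples of $u$ gives $v(T,3\varepsilon e)\ge\varepsilon^2(3\gamma-1)^2/w$. Therefore

$$\sqrt{v(T,3\varepsilon e)}-2\sqrt{v(T,2\varepsilon e)}\ \ge\ \frac{\varepsilon(1-\gamma)}{\sqrt w}\ \ge\ \frac{\varepsilon\|u-e\|^2}{2\sqrt b}.$$

By (8) the left side vanishes at $T_0$. On $\mathcal P(a,b)$ the values involved are bounded and bounded away from zero. Hence $\|u-e\|^2=2(1-\gamma)\le C\delta$. Since $v(T_0,2\varepsilon e)=\varepsilon^2/t$, (11) then gives $|\mu-t|\le C\delta$.

Now $\mu$ and $\delta$ are bounded, and

$$(T-T_0)e=(T+\mu)(e-u)+(\mu-t)e.$$

So $\|(T-T_0)e_j\|\le C\delta^{1/2}$ for all $j<m$. Lemma 1 with $e=e_m$ yields (10), q.e.d. ∎

**REMARK.** For $\varepsilon=0$ the value is $\langle T^{-1}y,y\rangle$, which is linear in $T^{-1}$. By (9), a set $Z$ is then a test set exactly when the matrices $yy^\top$, $y\in Z$, span the symmetric matrices. The least cardinality is $m(m+1)/2$. For $m\ge3$ it therefore drops as soon as the equality constraint is relaxed.

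## 2. Convergence of multipliers

For a datum $y$ put

$$F_y(T)=\|(T+\mu(T_0,y))^{-1}y\|^2.$$

By (3), $\lambda(T,y)=\lambda(T_0,y)$ if and only if $F_y(T)=F_y(T_0)$. Moreover $F_y(T_0)=\varepsilon^2\lambda(T_0,y)^2$ and $\|(T+\mu(T,y))^{-1}y\|^2=\varepsilon^2\lambda(T,y)^2$. The mean value theorem thus gives, on $\mathcal P(a,b)$,

$$|F_y(T)-F_y(T_0)|\le C|\lambda(T,y)-\lambda(T_0,y)|.\tag{12}$$

We shall construct a linear combination of few functions $F_y$ which has a strict global minimum at $T_0$.

Given $\ell\ge1$, let $r=\lfloor\ell/2\rfloor$. Let $J=\{1,\dots,r\}$ if $\ell$ is even and $J=\{0,1,\dots,r\}$ if $\ell$ is odd. Put $\eta_0=0$.

**LEMMA 3.** *There are positive numbers $d$, $\eta_1,\dots,\eta_r$ and $\beta_j$, $j\in J$, such that*

$$z-d+\sum_{j\in J}\frac{\beta_j^2z}{z^2+\eta_j^2}=0\qquad\text{for }z=1,2,\dots,\ell+1.\tag{13}$$

*Proof.* Put

$$\chi(z)=\prod_{\nu=1}^{\ell+1}\frac{z-\nu}{z+\nu},\qquad d=\sum_{\nu=1}^{\ell+1}\nu,\qquad f=d\,\frac{1+\chi}{1-\chi}.$$

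The real rational function $f$ has degree $\ell+1$. It is odd because $\chi(-z)=1/\chi(z)$, and $f(z)=z+O(1/z)$ at infinity. So it has $\ell$ finite poles, counted with multiplicity.

We have $|\chi|<1$ for $\operatorname{Re}z>0$ and $|\chi|>1$ for $\operatorname{Re}z<0$. Hence, off the imaginary axis, $f$ is finite and $\operatorname{Re}f$ has the sign of $\operatorname{Re}z$. It follows that the poles are imaginary and simple, with positive residues. They form $r$ conjugate pairs $\pm i\eta_j$, together with $0$ when $\ell$ is odd. The partial fraction expansion of $f-d$ is therefore the left side of (13). Finally $f=d$ at the zeros of $\chi$, q.e.d. ∎

**LEMMA 4.** *Let $V$ be a $T_0$-invariant subspace of dimension $\ell\ge1$, and $\Pi$ the orthogonal projection onto $V$. Assume that each eigenvalue of $T_0|_V$ has multiplicity at most $(\ell+1)/2$. Then there is a set $Z$ of at most $\ell+1$ data such that, with $g=\lambda$, on every $\mathcal P(a,b)$*

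$$\|\Pi(T-T_0)\|^2\le C\,\delta_Z(T).$$

*Proof. Step 1: an auxiliary system.* Let $t_1\le\dots\le t_\ell$ be the eigenvalues of $T_0|_V$. By hypothesis $t_j<t_{j+\ell-r}$ for $1\le j\le r$. Write these pairs as $c_j\pm\rho_j$ with $\rho_j>0$. If $\ell$ is odd, call the remaining eigenvalue $c_0$.

Give a vector $\xi\in\mathbb R^{\ell+1}$ the coordinates $\xi_j$ $(j\in J)$, $\xi_j'$ $(1\le j\le r)$ and $\zeta$. Terms containing a primed coordinate of index $0$ are to be omitted. Identify $\mathbb R^\ell$ with the hyperplane $\zeta=0$. Let $[\cdot,\cdot]$ be the symmetric bilinear form with

$$[\xi,\xi]=\sum\xi_j^2-\sum\xi_j'^2-\zeta^2.$$

Take the numbers of lemma 3. For $s\ge0$ and $1\le j\le r$ put $\theta_j=(\eta_j^2+s^2\rho_j^2)^{1/2}$. Define $D_s$ on $\mathbb R^{\ell+1}$ and $L_s$ on $\mathbb R^\ell$ by

$$\begin{aligned}(D_s\xi)_j&=-sc_j\xi_j+\eta_j\xi_j'+\beta_j\zeta, &\qquad (L_sh)_j&=sc_jh_j-(\theta_j+\eta_j)h_j',\\ (D_s\xi)_j'&=-sc_j\xi_j'-\eta_j\xi_j, & (L_sh)_j'&=sc_jh_j'-(\theta_j-\eta_j)h_j,\\ (D_s\xi)_\zeta&=d\zeta-\textstyle\sum\beta_j\xi_j .\end{aligned}$$

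For $h\in\mathbb R^\ell$ let $P_sh=D_sh+L_sh$. Its coordinates are

$$(P_sh)_j=-\theta_jh_j',\qquad(P_sh)_j'=-\theta_jh_j,\qquad(P_sh)_\zeta=-\sum\beta_jh_j.$$

We record three properties.

(a) $D_s$ is selfadjoint for $[\cdot,\cdot]$, the map $P_s$ is injective, and $[h,P_sh]=0$ for all $h\in\mathbb R^\ell$. This is read off from the formulas.

(b) For $s>0$, $L_s$ is similar to $sT_0|_V$. Indeed its $j$-th block of order two has the distinct eigenvalues $s(c_j\pm\rho_j)$, and the block of order one, if present, is $sc_0$.

(c) For $s$ in some interval $[0,s_0]$, $D_s$ has $\ell+1$ distinct positive eigenvalues. Indeed, for $z>0$ the Schur complement of the leading $\ell\times\ell$ block of $z-D_0$ is the left side of (13). So $D_0$ has the simple eigenvalues $1,\dots,\ell+1$, and simple real eigenvalues persist under small real perturbations.

For $0\le s\le s_0$ and $t\ge0$ define a quadratic form on $\mathbb R^\ell$ by

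$$Q_{s,t}(h)=[\xi,\xi]+2[h,\xi],\qquad\xi=(t+D_s)^{-1}P_sh.$$

*Step 2: positivity.* Let $s=0$ and $t>0$. Put $\kappa_j=\xi_j-h_j$ and $\kappa_j'=\xi_j'+h_j'$. The equation $(t+D_0)\xi=P_0h$ reads

$$t\xi_j+\eta_j\kappa_j'+\beta_j\zeta=0,\qquad t\xi_j'=\eta_j\kappa_j,\qquad(t+d)\zeta=\sum\beta_j\kappa_j.$$

Multiply the first equation by $\kappa_j$, sum over $j$, and use the other two. This gives

$$t\sum(\kappa_j\xi_j+\kappa_j'\xi_j')+(t+d)\zeta^2=0.$$

Hence

$$\begin{aligned}Q_{0,t}(h)&=3\sum\xi_j^2+\sum\xi_j'^2-\zeta^2-2\sum(\kappa_j\xi_j+\kappa_j'\xi_j')\\&=3\sum\xi_j^2+\sum\xi_j'^2+(1+2d/t)\zeta^2\ \ge\ \|\xi\|^2.\end{aligned}\tag{14}$$

The matrix $R=(1+t)(t+D_s)^{-1}$ extends to a continuous invertible function of $(s,t)\in[0,s_0]\times[0,\infty]$, equal to $I$ at $t=\infty$. Using $[h,P_sh]=0$ and $(1+t)(R-I)=(I-D_s)R$, we get

$$(1+t)^2Q_{s,t}(h)=[RP_sh,RP_sh]+2[h,(I-D_s)RP_sh].$$

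The right side is a quadratic form in $h$ that depends continuously on $(s,t)$ in this compact set. For $s=0$, (14) and continuity show that it is at least $\|RP_0h\|^2$ for all $t\in[0,\infty]$, so it is positive definite. By compactness we can fix $s>0$ such that

$$Q_{s,t}(h)\ge c\,(1+t)^{-2}\|h\|^2\qquad\text{for all }t\ge0,\ h\in\mathbb R^\ell.\tag{15}$$

We now drop the index $s$ from $D,L,P$.

*Step 3: partial fractions.* Let $x\in\mathbb R^\ell$, $h=(L-t)x$, $\xi=(t+D)^{-1}Ph$ and $Y=DP+PL$. Then

$$(t+D)^{-1}Yx=Px+\xi,\qquad Px=(t+D)x+h.$$

By (a),

$$[Px,\xi]=[x,Ph]+[h,\xi]=[x,PLx]+[h,\xi].$$

Expanding $[Px+\xi,Px+\xi]$, we obtain

$$Q_{s,t}((L-t)x)=\Gamma(x)+[(t+D)^{-1}Yx,(t+D)^{-1}Yx],$$

where the form $\Gamma(x)=-[Px,Px]-2[x,PLx]$ does not depend on $t$.

By (a) and (c), $D$ has a $[\cdot,\cdot]$-orthogonal eigenbasis $\varphi_1,\dots,\varphi_{\ell+1}$ with $[\varphi_i,\varphi_i]=\pm1$ and eigenvalues $\nu_i>0$. Therefore

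$$Q_{s,t}((L-t)x)=\Gamma(x)+\sum_{i=1}^{\ell+1}[\varphi_i,\varphi_i]\frac{[Yx,\varphi_i]^2}{(t+\nu_i)^2}.\tag{16}$$

*Step 4: the data.* By (b) there is an isomorphism $\Lambda:V\to\mathbb R^\ell$ with $L\Lambda=s\Lambda T_0$ on $V$. For $u\in\mathbb R^m$ and $t\ge0$ put

$$H_t(u)=Q_{s,st}\big(s\Lambda\Pi(T_0-t)u\big).$$

Apply (16) with $x=\Lambda\Pi u$ and with $st$ in place of $t$. We find

$$H_t(u)=\langle Mu,u\rangle+\sum_i\sigma_i\frac{\langle y_i,u\rangle^2}{(t+\mu_i)^2},\tag{17}$$

with a fixed symmetric matrix $M$, real numbers $\sigma_i$, vectors $y_i\in V$, and $\mu_i=\nu_i/s>0$. There are at most $\ell+1$ terms.

Discard the terms with $y_i=0$. Rescale each remaining $y_i$, changing $\sigma_i$ accordingly, so that $\mu_i\|(T_0+\mu_i)^{-1}y_i\|=\varepsilon$. Then $\|y_i\|>\varepsilon$ and $\mu_i=\mu(T_0,y_i)$. Let $Z$ be the set of these $y_i$.

Given $T\in\mathcal P(a,b)$, take an orthonormal basis $u_1,\dots,u_m$ with $Tu_j=\tau_ju_j$. By (17),

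$$\sum_jH_{\tau_j}(u_j)=\operatorname{tr}M+\sum_i\sigma_iF_{y_i}(T).$$

For $T=T_0$ the left side is zero, by the definition of $H_t$. Subtract this case and use (15):

$$\sum_i\sigma_i\big(F_{y_i}(T)-F_{y_i}(T_0)\big)\ \ge\ c\sum_j\|\Pi(T_0-\tau_j)u_j\|^2\ =\ c\sum_j\|\Pi(T_0-T)u_j\|^2.$$

The last sum is at least $\|\Pi(T-T_0)\|^2$. By (12) the left side is at most $C\delta_Z(T)$, q.e.d. ∎

The gradients of $m$ multipliers need not be treated as independent in the next lemma. The proof uses finite changes of rank one instead of the implicit function theorem.

**LEMMA 5.** *Every set of at most $m$ data is blind for $\lambda$.*

*Proof.* Let $y_1,\dots,y_N$ be the data, and put

$$\mu_i=\mu(T_0,y_i),\qquad w_i(T)=(T+\mu_i)^{-1}y_i,\qquad f_i(T)=\|w_i(T)\|^2-\|w_i(T_0)\|^2.$$

We look for common zeros $T\neq T_0$ of the $f_i$ near $T_0$. If some $q\ne0$ is orthogonal to all $w_i(T_0)$, the matrices $T_0+sqq^\top$ will do, by (7). So assume that $N=m$ and that the $w_i(T)$ form a basis for $T$ near $T_0$.

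Let $q_j(T)$ be the unit vector orthogonal to all $w_i(T)$, $i\ne j$, with $\langle q_j,w_j\rangle>0$. It is smooth in $T$. For small $s$ put

$$\Phi_{j,s}(T)=T+s\,q_j(T)q_j(T)^\top.$$

This map leaves $w_i$ and $f_i$ unchanged for $i\ne j$. It therefore leaves $q_j$ unchanged, and $\Phi_{j,-s}\Phi_{j,s}T=T$.

With $R=(T+\mu_j)^{-1}$, the vector $w_j$ changes to

$$w_j-\tau Rq_j,\qquad\tau=\frac{s\langle q_j,w_j\rangle}{1+s\langle Rq_j,q_j\rangle}.$$

Choose the sign of $s$ so that $\tau\langle Rq_j,w_j\rangle\le0$. Then $f_j$ increases by at least $\tau^2\|Rq_j\|^2\ge cs^2$, uniformly for $T$ near $T_0$ and $s$ small. By the intermediate value theorem, if $T$ is close to $T_0$ and $f_j(T)<0$, there is $s$ with

$$f_j(\Phi_{j,s}T)=0,\qquad|s|\le C|f_j(T)|^{1/2}.$$

The set $O=\{T\in\mathcal P:f_i(T)<0\text{ for all }i\}$ is open and contains $T_0+sI$ for $s>0$. The matrices $\Phi_{1,s_1}\cdots\Phi_{m,s_m}T_0$, with $(s_1,\dots,s_m)$ in a fixed small cube, form a set $\mathcal N$. It has measure zero, because $m<m(m+1)/2$.

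Choose $T\in O\setminus\mathcal N$ as close to $T_0$ as desired, and bring $f_1,\dots,f_m$ to zero one after another. The result is a common zero

$$\hat T=\Phi_{m,s_m}\cdots\Phi_{1,s_1}T,\qquad|s_j|\le C\|T-T_0\|^{1/2}.$$

It is as close to $T_0$ as desired. If $\hat T=T_0$, then $T=\Phi_{1,-s_1}\cdots\Phi_{m,-s_m}T_0\in\mathcal N$, which is excluded, q.e.d. ∎

**THEOREM 2.** *The least cardinality of a test set for the multipliers is*

$$\max\{m+1,\,2k-1\}.$$

*More precisely, some set of this cardinality is stable for $\lambda$, and every smaller set is blind for $\lambda$.*

*Proof.* Let $K$ be an eigenspace of $T_0$ of dimension $k$, with eigenvalue $t$.

Sets with at most $m$ elements are blind by lemma 5. Consider data $y_1,\dots,y_N$ with $N\le2k-2$, and write $\mu_i=\mu(T_0,y_i)$ and $p_i=p(T_0,y_i)$. For $E$ symmetric on $K$, extended by zero on $K^\perp$, put $f_i(E)=F_{y_i}(T_0+E)-F_{y_i}(T_0)$. If $u_i$ is the projection of $p_i$ onto $K$, then

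$$f_i'(0)E=-2\langle(T_0+\mu_i)^{-1}p_i,Ep_i\rangle=-\frac2{t+\mu_i}\langle Eu_i,u_i\rangle.$$

By (7), $f_i(E)=0$ when $Eu_i=0$. Lemma 2 shows that the set is blind.

It remains to find a stable set. If $2k\le m+1$, lemma 4 with $V=\mathbb R^m$ gives one with at most $m+1$ elements.

If $2k\ge m+2$, put $\nu=2k-m-2$ and choose orthonormal vectors $e,e_1,\dots,e_\nu$ in $K$. Their orthogonal complement $V$ is invariant and has dimension $\ell=2(m-k)+1$. On $V$ the eigenvalue $t$ has multiplicity $m-k+1=(\ell+1)/2$, and every other eigenvalue has multiplicity at most $m-k$.

Apply lemma 4 to $V$ and to each line $\mathbb Re_j$, and add the datum $2\varepsilon e$. The resulting set is stable by lemma 1. Its cardinality is at most

$$(\ell+1)+2\nu+1=2k-1,$$

q.e.d. ∎

The two theorems turn the criteria of [9] into finite ones.

**COROLLARY 1.** *Let $Z$ be the stable set of theorem 1, with $g=v$, or of theorem 2, with $g=\lambda$. Let $A_n$ be admissible.*

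(i) *If $\delta_Z(T_n)\to0$, then both the values and the multipliers converge for every $y$.*

(ii) *Condition (2) holds if and only if $\delta_Z(T_n)\to0$ and $x_n(y)\rightharpoonup x_0(y)$ for $y\in Z$. The same is true with strong convergence on both sides.*

*Proof.* By (10) and continuity, $\delta_Z(T_n)\to0$ is equivalent to $T_n\to T_0$. This gives (i). Condition (2) also implies $T_n\to T_0$, since $S$ has finite rank.

When $T_n\to T_0$, (5) and the boundedness of $A_n^{-1}$ give

$$\|x_n(y)-A_n^{-1}S^*p(T_0,y)\|\to0.$$

The vectors $p(T_0,y)$, $y\in Z$, span $\mathbb R^m$, since otherwise $Z$ would be blind by (7). This proves (ii), q.e.d. ∎

## 3. Error estimates

For the stable sets of theorems 1 and 2, estimate (10) and the smoothness of $v$ and $\lambda$ give

$$|v_n(y)-v_0(y)|+|\lambda_n(y)-\lambda_0(y)|\le C\,\delta_Z(T_n)^{1/2}\tag{18}$$

for each fixed $y$ and each admissible sequence. We now find when the exponent can be raised.

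**THEOREM 3.** *Let $g$ be $v$ or $\lambda$.*

(i) *Given $a$ and $b$, there is a set $Z$ of $m(m+1)/2$ data such that $\|T-T_0\|\le C\delta_Z(T)$ on $\mathcal P(a,b)$.*

(ii) *If $Z$ has fewer than $m(m+1)/2$ elements, there are a datum $y$ and an admissible sequence, with $\|A_n-A_0\|\to0$, such that for large $n$*

$$\delta_Z(T_n)\le C/n^2,\qquad|g(T_n,y)-g(T_0,y)|\ge c/n.$$

*In particular, the exponent in (10) and (18) is optimal for the minimal test sets whenever $m\ge3$.*

*Proof.* (i) Choose vectors $z_i$ such that the matrices $z_iz_i^\top$ form a basis of the symmetric matrices. By (4), $\rho^{-1}p(T,\rho z_i)$ solves

$$Tq+(\varepsilon/\rho)\,q/\|q\|=z_i.$$

By the implicit function theorem it tends to $T^{-1}z_i$ as $\rho\to\infty$, uniformly on $\mathcal P(a,b)$ together with its first derivatives in $T$. In the same sense,

$$\rho^{-2}v(T,\rho z_i)\to\langle T^{-1}z_i,z_i\rangle,\qquad\rho^{-2}\varepsilon^2\lambda(T,\rho z_i)^2\to\langle T^{-2}z_i,z_i\rangle.$$

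Each limit, as a vector indexed by $i$, is an injective function of $T\in\mathcal P(a,b)$ with Lipschitz inverse. Since $\mathcal P(a,b)$ is convex, this property survives perturbations that are small in $C^1$. Take $Z=\{\rho z_i\}$ with $\rho$ large.

(ii) There is a symmetric $E\ne0$ annihilated by the derivatives at $T_0$ of all the functions $g(\cdot,z)$, $z\in Z$. For large $n$ let $A_n$ be given by (9) with $T=T_0+E/n$, and let $A_n=A_0$ otherwise. Then $\delta_Z(T_n)\le C/n^2$.

Apply (i) with $T_0$ interior to $\mathcal P(a,b)$. For some datum $y$ of the set obtained there, the derivative of $g(\cdot,y)$ at $T_0$ in the direction $E$ is nonzero. This gives the second inequality.

Finally, both minimal cardinalities are at most $2m-1$, which is less than $m(m+1)/2$ for $m\ge3$, q.e.d. ∎

**REMARK.** The dependence of the minimal sets on the unperturbed problem cannot be removed. Suppose that one set $Z$ is a test set for every unperturbed operator near $A_0$. By (9) and theorems 1 and 2, the map $T\mapsto(g(T,y))_{y\in Z}$ is then injective near $T_0$. Invariance of domain gives $|Z|\ge m(m+1)/2$.

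## 4. Application to the linear regulator problem

Consider the problem of section 4 of [9], with unit horizon. The cost

$$\int_0^1\langle W_n(t)u(t),u(t)\rangle\,dt,\qquad u\in X=L^2(0,1;\mathbb R^q),$$

is minimized subject to

$$\dot x=G(t)x+B(t)u,\qquad x(0)=0,\qquad\|Hx(1)-y\|\le\varepsilon.$$

Here $G\in L^1$, $B\in L^2$, and $H$ is a constant matrix with $m\ge2$ rows. The weights $W_n$ are measurable and symmetric, and satisfy $\alpha I\le W_n(t)\le\omega I$ for some $\alpha,\omega>0$.

Let $F$ be a fundamental matrix of $\dot x=Gx$, and put $\Psi(t)=HF(1)F(t)^{-1}B(t)$. Then

$$Su=\int_0^1\Psi u\,dt,\qquad T_n=\int_0^1\Psi W_n^{-1}\Psi^\top dt.$$

If $S$ is onto, the stable sets above are test sets for this problem. The lower bounds need a further argument, because (9) is not a change of weight.

**COROLLARY 2.** *Assume that $E=0$ is the only symmetric matrix with $\Psi(t)^\top E\,\Psi(t)=0$ a.e. This holds, for instance, if $\Psi$ has rank $m$ on a set of positive measure. Then theorems 1, 2 and 3 remain true when only perturbations of the weight are admitted.*

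*Proof.* Taking $E=zz^\top$ shows that $S$ is onto.

Consider the linear map $U\mapsto\int_0^1\Psi U\Psi^\top dt$, defined on bounded measurable symmetric matrix functions. A symmetric $E$ orthogonal to its range satisfies $\Psi^\top E\Psi=0$ a.e. So the map is onto the symmetric $m\times m$ matrices, and it has a linear right inverse $\mathcal R$.

For $T$ near $T_0$, the weight

$$W=\big(W_0^{-1}+\mathcal R(T-T_0)\big)^{-1}$$

is uniformly close to $W_0$ and produces the matrix $T$. It replaces (9) in all the proofs, q.e.d. ∎

**EXAMPLE.** Let $m=q=100$, $G=0$, $B=H=I$, and let $W_0$ be constant, so that $T_0=W_0^{-1}$. Under the exact terminal constraint, $5050$ optimal costs are needed to test convergence for all targets. With any positive tolerance the number is $199$. The number of multipliers needed is $101$ if no eigenvalue of $W_0$ has multiplicity above $51$, and it is $199$ if $W_0=I$.
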